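# Under LWE, Interpose PUF with Finite-Precision Arbiters cannot be Efficiently PAC Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Interpose PUF (iPUF) in the distribution-free PAC model, where an arbiter that cannot resolve its race outputs a fair coin. Assuming Learning With Errors (LWE) with polynomial modulus, we prove that an $n$-stage iPUF with one upper and two lower chains cannot be learned in polynomial time to within $1/n$ of the optimal error. This holds for weights in $\{0,\pm1\}$ and for chips with Gaussian weights. For weights in $\{0,\pm1\}$, the complexity is $n^{\Theta(\log n)}$ if LWE is hard for quasi-polynomial time.

Under subexponential LWE with subexponential modulus, a single chain with large weights and one random interpose bit already requires time $2^{n^{\Omega(1)}}$. The same holds for a mixture of two halfspaces. Finally, we prove unconditionally that efficient statistical query algorithms cannot noticeably beat guessing, even under challenge distributions on which almost every response is deterministic.

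## 1 Introduction

A Physically Unclonable Function (PUF) authenticates a device through responses that depend on its manufacturing variations. It is secure only if observed challenge response pairs (CRPs) do not let an attacker predict further ones. The Arbiter PUF fails this test because it computes a halfspace [13]. The Interpose PUF [20] was designed as a repair. It inserts a hidden bit, computed by one layer of chains, into the challenge of a second layer.

Chatterjee, Mukhopadhyay and Hazra [7] argue that the iPUF is nevertheless PAC learnable. They regard the hidden bit as random, treat its effect as classification noise, and apply the Perceptron algorithm. Their bound is polynomial for a fixed number of lower chains. The experimental splitting attack [24] also starts from random guesses for this bit. Halfspaces with true classification noise can be learned in polynomial time, however large their weights [5]. The underlying question is therefore whether a random interpose bit is as harmless as classification noise.

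We show that it is not. The following results allow the learner to output any circuit. In the first three, it must come within $1/n$ of the optimal error.

1. **Three chains.** Under polynomial-modulus LWE, a $(1,2)$-iPUF with finite-precision arbiters cannot be learned in polynomial time. This holds for weights in $\{0,\pm1\}$ (Theorem 1), and no polynomial-time learner succeeds on a constant fraction of Gaussian chips (Theorem 3).
2. **A tight bound.** Under quasi-polynomial hardness of LWE, the complexity for weights in $\{0,\pm1\}$ is $n^{\Theta(\log n)}$. The same is true of mixtures of three halfspaces with such weights (Theorems 1 and 5).
3. **One chain and one coin.** Under subexponential LWE with subexponential modulus, a chain with large weights and a random interpose bit requires time $2^{n^{\Omega(1)}}$. So does an equal mixture of two halfspaces (Theorem 2).
4. **Reliable responses.** For the iPUFs with integer weights in items 1 and 3, efficient statistical query algorithms cannot even learn weakly, although the interpose bit affects only an $o(1)$ fraction of the responses (Theorem 4). This needs no assumption.

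Mixtures of classifiers go back to [4]. For a fixed number of separated halfspaces and Gaussian examples, they can be learned in polynomial time [8]. The statistical query lower bound of [11] is superpolynomial only when the number of components grows. The lattice-based bounds for intersections [18, 23] also need a growing number of halfspaces. The closest reduction is the hardness of Massart halfspaces [9], where the noise rate may be an arbitrary function of the example. Here the whole law of the response is specified by a fixed number of halfspaces. We know of no earlier superpolynomial lower bound for improperly learning a mixture of a fixed number of halfspaces.

Our bounds concern running time, and our hard challenge distributions are not uniform. The arbiter noise is also essential to the proofs. We do not settle the noise-free iPUF with a fixed number of chains. That class contains intersections of two halfspaces, whose complexity is open [1, 19].

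## 2 Background

This section fixes the models of the PUF, the learner and the LWE problem.

### 2.1 Physically Unclonable Functions

#### 2.1.1 Arbiter PUF and XOR Arbiter PUF

A challenge $c\in\{\pm1\}^n$ has parity vector $\phi_i=\prod_{j\ge i}c_j$, with $\phi_{n+1}=1$. This map is a bijection, so we call $\phi$ the challenge. The delay difference $\Delta$ of a chain is a linear form in $\phi$. Its coefficients are the *weights*.

An arbiter has a finite precision $\kappa$, as in [7, 13]. It outputs $\operatorname{sign}\Delta$ if $|\Delta|>\kappa$. Otherwise we model its output as a fresh fair coin. Its mean output is thus
$$\operatorname{sg}(\Delta)=\operatorname{sign}(\Delta)\,\mathbf 1[|\Delta|>\kappa].$$
A $k$-XOR Arbiter PUF multiplies the outputs of $k$ chains.

#### 2.1.2 Interpose PUF

In a $(k_u,k_l)$-iPUF, the output $s$ of a $k_u$-XOR PUF is inserted at position $t=\lceil n/2\rceil$ of the challenge to a $k_l$-XOR PUF. A lower chain has delay difference
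$$\Delta^{s}=s\sum_{i\le t}\alpha_i\phi_i+\sum_{i\ge t}\beta_i\phi_i .\tag{1}$$
We write $f(\phi)=\mathbb E[y\mid\phi]$ for the mean of the response $y$. If an upper race is unresolved, then $s$ is a fair coin and
$$f=\tfrac12\prod_j\operatorname{sg}(\Delta_j^+)+\tfrac12\prod_j\operatorname{sg}(\Delta_j^-).\tag{2}$$
In particular, zero upper weights give a *random interpose bit*.

An instance is *$m$-bounded* if $\kappa$ and the weights are integers, and the weights have absolute value at most $m$. A *Gaussian chip* has independent $N(0,1)$ weights.

### 2.2 Linear threshold functions and mixtures

A linear threshold function (LTF), or halfspace, is the sign of an affine form, with $\operatorname{sign}0=1$. A *mixture* answers each challenge with one of several LTFs, chosen afresh with fixed probabilities. The choice is not revealed.

### 2.3 PAC Model

We use the PAC model for probabilistic concepts [16]. The learner knows the parameters and receives independent CRPs whose challenges follow an unknown distribution. The smallest achievable prediction error is $\mathrm{opt}=(1-\mathbb E|f|)/2$.

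An algorithm *learns* a target if, for every challenge distribution, it outputs with probability at least $2/3$ a circuit of error at most $\mathrm{opt}+\varepsilon$.

A *statistical query* (SQ) algorithm receives no CRPs. It submits functions $\psi(\phi,y)\in[-1,1]$ and is told their means up to an adversarial error $\tau$, called the tolerance.

### 2.4 Learning With Errors

In LWE [21], one must distinguish samples $(a,\langle a,s^*\rangle+e_0)\in\mathbb Z_q^{\lambda+1}$, with $a$ uniform, from uniform samples. We use the normal form [2]. The error $e_0$ and the entries of the secret $s^*$ are discrete Gaussians of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. Our proofs use only this bound.

LWE is *hard for a given time* if no randomized algorithm running in that time has constant advantage for all large $\lambda$. Moduli are efficiently computable, and size parameters are sufficiently large. Continuous variables are sampled to polynomially many bits, which changes our discrete outputs with exponentially small probability.

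## 3 Hardness of PAC Learning of Interpose PUF

We first describe three planar gadgets and represent them by PUFs and mixtures. Next we choose a random point $u$ of the plane whose low-order moments say nothing about the gadget's response.

We then add a tiny multiple of $u$ to data that lie near parallel hidden layers. The main new step is a random rescaling of the data. On the central layer it leaves $u$ readable to anyone who knows the secret. On every other layer it erases the response statistically, even given the secret. Such erased responses are exactly what a random interpose bit produces.

Finally, we derive the lower bounds and give a matching algorithm.

### 3.1 LTF Representation of Interpose PUF

A *gadget* consists of affine functions $A_1,\dots,A_K$ on $\mathbb R^2$, signs $\pi_1,\dots,\pi_K$, and a function $F:\{\pm1\}^K\to[-1,1]$. Put
$$f_0(u)=F(\operatorname{sign}A_1(u),\dots,\operatorname{sign}A_K(u)),\qquad b=F(\pi).$$

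| Gadget | $A_1,\dots,A_K$ | $\pi$ | $F(\theta)$ | $b$ |
|---|---|---|---|---|
| I | $u_1,\ u_1$ | $+,-$ | $(\theta_1+\theta_2)/2$ | $0$ |
| II | $u_1,\ u_2,\ u_2-u_1+1,\ u_1-u_2+1$ | $+,-,+,+$ | $(\theta_1(1+\theta_3)+\theta_2(1+\theta_4))/4$ | $0$ |
| III | $u_1,\ u_2,\ -1$ | $+,-,+$ | $(2\theta_1+2\theta_2+\theta_3)/5$ | $1/5$ |

We use only points with odd integer coordinates, so every $A_j(u)$ is odd. In gadgets II and III, $f_0(u)-b$ has the sign of $\min(u_1,u_2)$. In gadget II, $|f_0|$ equals $1$ when $u_1=u_2$ and $1/2$ otherwise. In gadget III, $f_0$ takes the values $3/5$, $-1/5$ and $-1$.

The next lemma uses the familiar lifting of polynomials to linear forms [9, 18].

**Lemma 1.** *Let $P_1,\dots,P_K$ be combinations of $N$ given monomials in a real vector $X$, with coefficients bounded by an integer $B\ge2$. Call $X$ admissible if all these monomials have absolute value at most $B$ and all $|P_j(X)|\ge1/2$.*

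*There is an efficient map $X\mapsto\phi$, independent of the coefficients, and a target satisfying $f(\phi)=F(\operatorname{sign}P_1(X),\dots,\operatorname{sign}P_K(X))$ at every admissible $X$. The target can be chosen as follows.*

- *Gadget I: a $(1,1)$-iPUF with a random interpose bit and $\kappa=1$, or an equal mixture of two LTFs. It has $n=O(N\log NB)$ and integer weights bounded by $(NB)^{O(1)}$.*
- *Gadget II: a $1$-bounded $(k_u,k_l)$-iPUF, for any fixed $k_u\ge1$ and $k_l\ge2$, with $\kappa\le n=(NB)^{O(1)}$. At admissible points, every delay difference satisfies $\big||\Delta|-\kappa\big|\ge2$.*
- *Gadget III: a mixture of three LTFs with weights in $\{0,\pm1\}$ and $n=(NB)^{O(1)}$.*

*Every larger $n$ also works.*

*Proof.* Let $M=12NB$. Multiply each monomial by $M$ and round to a nearest odd integer. Multiply each coefficient by $M$ and round to a nearest even integer. At an admissible point, the resulting sum $\hat P_j$ differs from $M^2P_j$ by at most $3NMB=M^2/4$. It is therefore a nonzero even integer with the sign of $P_j$. Also $|\hat P_j|\le W:=N(MB+1)^2$.

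An odd integer of absolute value below $2^J$ can be written as $\sum_{i<J}\pm2^i$. List these signs for all the rounded monomials, clipping values that are out of range, and append the constant $1$. This gives a block of $O(N\log NB)$ bits. Each $\hat P_j$ is a linear form in the block with even coefficients of size $(NB)^{O(1)}$. These forms define the mixtures.

For an iPUF, place one copy of the block on each side of position $t$. Set the other bits to $1$ and the upper weights to $0$. Given two forms $Q^+,Q^-$ with even coefficients, put $(Q^+-Q^-)/2$ on the left copy and $(Q^++Q^-)/2$ on the right copy. By (1), this chain has $\Delta^\pm=Q^\pm$.

For gadget I, take $(\Delta^+,\Delta^-)=(\hat P_1,\hat P_2)$. For gadget II, take $\kappa=2W$ and
$$(\Delta_1^+,\Delta_1^-)=(\kappa\hat P_1,\kappa\hat P_2),\qquad(\Delta_2^+,\Delta_2^-)=(\kappa+\hat P_3,\kappa+\hat P_4).$$
Give any further lower chain $\Delta^\pm=2\kappa$. Since $\operatorname{sg}(\kappa+\hat P_j)=(1+\operatorname{sign}\hat P_j)/2$, equation (2) gives $F$. The margin of $2$ follows from $2\le|\hat P_j|\le\kappa/2$.

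To obtain weights in $\{0,\pm1\}$, repeat every bit $(NB)^{O(1)}$ times and split its weight among the copies. To increase $n$, add stages of weight zero. ∎

We will apply the lemma to
$$P_j=A_j(D)+\pi_jE,\tag{3}$$
where $D=(D_1,D_2)$ and $E\ge0$ are polynomials in $X$. There are two cases of interest:
$$\|D-u\|_1+E\le\tfrac12\qquad\text{or}\qquad E\ge\|D\|_1+2.\tag{4}$$
In both, $|P_j|\ge1/2$. In the first case $P_j$ has the sign of $A_j(u)$, so $f=f_0(u)$. In the second it has sign $\pi_j$, so $f=b$.

### 3.2 Dependence of the response on a hidden offset

A *source of order $d$ and radius $R$* is a random pair $(u,y)$, with $y\in\{\pm1\}$ and $\|u\|_2\le R$, such that $\mathbb E[y\mid u]=f_0(u)$ and
$$\mathbb E[(y-b)p(u)]=0\quad\text{for every polynomial $p$ of degree at most $d$.}\tag{5}$$
For gadget I, the uniform choice of $u=\pm(1,1)$ gives order $0$ and radius $2$, with $|f_0|=1$.

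The other gadgets admit high order because an intersection of two halfspaces has high threshold degree. This phenomenon is due to Minsky and Papert, and its sharp form is due to Sherstov [22]. We give a direct proof of the version we need.

**Lemma 2.** *Let $L\ge11$ be odd. Gadgets II and III have sources of order $d$ and radius $2L^{2d}$, computable in time $\mathrm{poly}(d,\log L)$, with $\mathbb E|f_0|\ge b+1/10$. For gadget II, $\Pr[|f_0|\ne1]\le20/L$.*

*Proof.* Let $I,J$ range over pairs of nonnegative integers with sum at most $d$. For $\theta\in\{\pm1\}^2$, put $\omega(\theta)=\min(\theta_1,\theta_2)$. Consider the atom of signed mass $\omega(\theta)L^{-\|I\|_2^2}$ at the point $(\theta_1L^{2I_1},\theta_2L^{2I_2})$. Its $J$-th moment, divided by $L^{\|J\|_2^2}$, is
$$v_{I,\theta}(J)=\omega(\theta)\,\theta^J\,L^{-\|I-J\|_2^2}.$$
The entry $J=I$ takes both values $\pm1$ as $\theta$ varies, because $\omega$ is not a signed monomial. The other entries have total absolute value at most $(1+2/(L-1))^2-1\le5/L<1/2$.

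Given any vector $r$, take $|r(I)|v_{I,\theta}$ for each $I$, choosing $\theta$ so that the $I$-th entry is $r(I)$. The sum differs from $r$ by at most $\|r\|_1/2$ in $\ell_1$ norm. By iterating, $r$ is a nonnegative combination of the $v_{I,\theta}$ with total coefficient at most $2\|r\|_1$.

The vector $v_{0,(1,1)}+v_{0,(-1,-1)}$ has zeroth entry $0$, so its norm is at most $10/L$. Cancel it in this way. We obtain a signed measure
$$\nu=\delta_{(1,1)}-\delta_{(-1,-1)}+\nu',\qquad\|\nu'\|_1\le20/L,$$
whose moments of order at most $d$ vanish. Each atom has the sign of $\min(u_1,u_2)$. A linear program of size $\mathrm{poly}(d,\log L)$ finds such a measure.

Draw $u$ with probability proportional to $\nu(u)/(f_0(u)-b)\ge0$, and draw $y$ with mean $f_0(u)$. Then (5) holds. The claims for gadget II follow from $|f_0|\in\{1/2,1\}$.

In gadget III, $\mathbb Ef_0=1/5$ forces $\Pr[f_0<0]\ge1/4$. Hence $\mathbb E|f_0|-b=\mathbb E[|f_0|-f_0]\ge1/10$. ∎

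**Lemma 3.** *Let $(u,y)$ be a source of order $d$ and radius $R$, and let $T\ge2$. If $\Psi$ is holomorphic near the closed ball of radius $TR$ in $\mathbb C^2$, and $|\Psi|\le B$ on that ball, then*
$$|\mathbb E[(y-b)\Psi(u)]|\le4B\,T^{-d-1}.$$

*Proof.* Apply Cauchy's estimate to $t\mapsto\Psi(tu)$ on $|t|\le T$. The homogeneous term of degree $j$ in $\Psi(u)$ has modulus at most $BT^{-j}$. Terms with $j\le d$ contribute nothing, by (5). Sum the rest, using $|y-b|\le2$. ∎

### 3.3 Generating challenge response pairs from LWE

Put $h=\lambda+1$ and $w=(-s^*,1)\in\mathbb Z^h$, so that $1\le\|w\|_2\le h^{3/2}$. Assume $h^{16}\le q\le2^h$. Distances between distributions are in total variation.

We first turn LWE samples into layered Gaussians. This step is a version of the reductions to continuous LWE [6, 14].

**Lemma 4.** *In polynomial time, one input sample can be turned into $g\in\mathbb R^h$ whose law is within $e^{-\Omega(h)}$ of a density proportional to*
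$$e^{-\|g\|^2/2}\,\Lambda(h\langle w,g\rangle).\tag{6}$$
*For uniform samples, $\Lambda\equiv1$. For LWE samples, $\langle w,g\rangle$ is within $2h^3/q$ of $\mathbb Z/h$ except with probability $e^{-\Omega(h)}$, and $|\langle w,g\rangle|<1/(2h)$ with probability at least $h^{-3}$.*

*Proof.* Divide the sample by $q$, add Gaussian noise of deviation $\rho=h^2/q$ to each coordinate, and reduce modulo $1$. Call the result $x$. Its Fourier coefficient at $\xi\in\mathbb Z^h$ has modulus at most $e^{-2\pi^2\rho^2\|\xi\|^2}$.

In the LWE case, this coefficient vanishes unless $\xi\equiv\xi_hw\pmod q$. The terms with $\xi=\xi_hw$ sum to $\Lambda(\langle w,x\rangle)$, where $\Lambda$ is the density of $e_0/q+N(0,\rho^2\|w\|^2)$ modulo $1$. Every other term has $\|\xi\|_\infty\ge q/h$. These terms total at most
$$e^{-\pi^2h^2}\sum_\xi e^{-\pi^2\rho^2\|\xi\|^2}\le e^{-\pi^2h^2}(1+1/\rho)^h\le e^{-h}.$$
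In the uniform case only $\xi\equiv0\pmod q$ survives, and the same bound shows that the density is $1\pm e^{-h}$.

Now choose $\tilde g\in x+\mathbb Z^h$ with probability proportional to the $N(0,h^2I)$ density. By Poisson summation, the normalizing sum is $1\pm e^{-h}$ for every $x$. Hence $g=\tilde g/h$ satisfies (6).

Except with probability $2e^{-h/2}$, a draw from $\Lambda$ is within $\lambda/q+\rho\|w\|\sqrt h\le2h^4/q$ of an integer. Finally, the $N(0,\|w\|^2)$ density exceeds $1/(3\|w\|)$ on $|t|<1/(2h)$, and $\Lambda(ht)$ has integral $1/h$ there. This gives the last claim. ∎

Identify $\mathbb R^2$ with $\mathbb C$, and let $e_h$ be the last unit vector. Fix a source of order $d$ and radius $R\le2q^{1/4}$, and put $\delta=h^4/q$.

> **Algorithm 1: Generating one CRP**
>
> 1. Apply Lemma 4 to two fresh samples. Use the results as the real and imaginary parts of $g\in\mathbb C^h$.
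> 2. Draw $\sigma\in\mathbb C$ with density proportional to $|\sigma|^{2h-2}e^{-h|\sigma|^2}$.
> 3. Draw $(u,y)$ from the source, and set $X=g/\sigma+\delta u\,e_h$.
> 4. Return $(\phi(X),y)$. Here $\phi$ is the map of Lemma 1 for $B=q$ and the monomials of degree at most $2$ in the $2h$ real coordinates of $X$.

**Lemma 5.** *There is an $\eta=O(q^{-(d+1)/4})+e^{-\Omega(h)}$ with the following properties.*

*(i) On uniform samples, the output is within $\eta$ of a pair in which $y$ has mean $b$ and is independent of $\phi$.*

*(ii) On LWE samples, for every secret, the output is within $\eta$ of a CRP of a target from Lemma 1. This target has $\mathbb E|f|\ge b+h^{-6}/11$.*

*Proof.* At a cost of $e^{-\Omega(h)}$, assume that (6) is exact. Write
$$X_0=g/\sigma,\qquad\zeta=\langle w,g\rangle,\qquad z=\langle w,X\rangle=\zeta/\sigma+\delta u.$$
In the LWE case, call a sample *central* if both coordinates of $\zeta$ have absolute value below $1/(2h)$. This has probability at least $h^{-6}$ and is independent of $(u,y)$.

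Call a sample *typical* if $1/2\le|\sigma|\le2$, $\|g\|^2\le4h$, and, when it is central, $|\zeta|\le3h^3/q$. The variable $|\sigma|^2$ is Gamma distributed with shape $h$ and mean $1$. So a sample is typical except with probability $e^{-\Omega(h)}$.

Since $\delta R\le2h^{-8}$, a typical sample has $\|X\|\le5\sqrt h$. A typical noncentral sample also has
$$|z|\ge\max\{1/(5h),\,|\zeta|/3\}.\tag{7}$$

*The target.* Use (3) with
$$D=z/\delta,\qquad E=15h|z|^2/\delta.$$
The coefficients are $O(h^3/\delta)$, hence at most $q$. A typical central sample has $\|D-u\|_2\le6/h$ and $E\le60h\delta R^2=o(1)$. A typical noncentral sample has $E\ge3|z|/\delta\ge\|D\|_1+2$. By (4), typical samples satisfy
$$f(\phi)=f_0(u)\ \text{ if central},\qquad f(\phi)=b\ \text{ otherwise}.\tag{8}$$
The bound on $\mathbb E|f|$ follows from $\mathbb E|f_0|\ge b+1/10$.

*The densities.* Put $H(x)=h+\|x\|^2/2$ and $Z(x)=|\langle w,x\rangle|^2$. Let $\Lambda_2(\zeta)=\Lambda(h\operatorname{Re}\zeta)\Lambda(h\operatorname{Im}\zeta)$. The substitution $g=\sigma x$ has Jacobian $|\sigma|^{2h}$, so $(\sigma,X_0)$ has density proportional to
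$$|\sigma|^{4h-2}e^{-|\sigma|^2H(x)}\,\Lambda_2(\sigma\langle w,x\rangle).$$
In the uniform case, integrating over $\sigma$ shows that $X_0$ has density
$$p(x)\propto H(x)^{-2h}.\tag{9}$$
In the LWE case, substitute $\zeta=\sigma\langle w,x\rangle$, for which $d\sigma=d\zeta/Z(x)$. The conditional density of $X_0$ given $\zeta$ is
$$p_\zeta(x)\propto Z(x)^{-2h}\exp\!\big(-|\zeta|^2H(x)/Z(x)\big).\tag{10}$$
The sharply peaked factor $\Lambda_2$ does not appear in (10).

*Smoothness.* Both $H$ and $Z$ are polynomials in the real coordinates of $x$. Shift the two real coordinates of $x_h$ by a complex vector $v\in\mathbb C^2$ with $\|v\|\le h^{-3}$.

If $\|x\|\le5\sqrt h$, this changes $H$ by a factor $1+O(h^{-2})$. If $z=\langle w,x\rangle$ satisfies (7), it also changes $Z$ by a factor $1+O(h^{-2})$, and $|\zeta|^2H/Z=O(h)$.

At such points, (9) and (10) therefore extend holomorphically in $v$ and change by a factor $1+O(1/h)$. Apply Lemma 3 with $T=h^{-3}/(\delta R)\ge q^{1/4}$. We get
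$$\big|\mathbb E[(y-b)\,p(x-\delta ue_h)]\big|\le8\,q^{-(d+1)/4}\,p(x)\tag{11}$$
whenever $\|x\|\le5\sqrt h$. The same holds for $p_\zeta$ whenever (7) holds as well.

*Conclusion.* The left side of (11) is $|\mathbb E[y\mid X=x]-b|$ times the density of $X$ at $x$. Integrating, and adding the contribution of atypical samples, proves (i).

In the LWE case, integrate over $x$ and over noncentral $\zeta$. This gives
$$\mathbb E\big[\mathbf 1_{\text{noncentral}}\,|\mathbb E[y\mid X,\zeta]-b|\big]\le8q^{-(d+1)/4}+e^{-\Omega(h)}.$$
On central samples, $\mathbb E[y\mid X,\zeta,u]=f_0(u)$. By (8) and Jensen's inequality, $\mathbb E\,|\mathbb E[y\mid\phi]-f(\phi)|\le\eta$. This proves (ii). ∎

### 3.4 Time complexity

**Theorem 1.** *Fix $k_u\ge1$ and $k_l\ge2$. Suppose LWE is hard for polynomial time for some polynomially bounded modulus $q\ge(\lambda+1)^{16}$. Then neither of the following classes can be learned in polynomial time with $\varepsilon=1/n$:*

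*(a) $1$-bounded $(k_u,k_l)$-iPUFs with precision $\kappa\le n$;*

*(b) mixtures of three LTFs with weights in $\{0,\pm1\}$ and proportions $2/5,2/5,1/5$.*

*If this LWE problem is hard for time $\lambda^{O(\log\lambda)}$, then for some $c>0$ neither class can be learned with $\varepsilon=1/n$ in time $n^{c\log n}$.*

*Proof.* Use gadget II or III, with $L=11$ and $d=\lfloor(\log_{11}q)/8\rfloor$. Then $R\le2q^{1/4}$ and $\eta=e^{-\Omega(\log^2h)}$. Lemma 1 gives $n=h^{O(1)}$, and we may assume $n\ge h^7$.

Suppose a learner runs in time $\mathcal T$. Run it for that long on outputs of Algorithm 1, obtaining a hypothesis $G$. Estimate $\mathbb E[yG(\phi)]$ from $h^{13}$ further outputs. Answer "LWE" if there is a hypothesis and its estimate exceeds $b+h^{-6}/22$.

Provided that $(\mathcal T+h^{13})\eta=o(1)$, we may replace all outputs by the ideal pairs of Lemma 5. In the uniform case, every $G$ has $\mathbb E[yG]\le b$. In the LWE case, with probability at least $2/3$,
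$$\mathbb E[yG]\ge\mathbb E|f|-2\varepsilon\ge b+h^{-6}/12.$$
By Hoeffding's inequality, the test has advantage at least $2/3-o(1)$. It runs in time $\mathrm{poly}(\mathcal T,h)$.

The proviso holds whenever $\mathcal T\le n^{c\log n}$ and $c$ is small enough. Both claims follow. ∎

With large weights, the interpose bit is the only randomness needed.

**Theorem 2.** *Consider $m$-bounded $(1,1)$-iPUFs with a random interpose bit and $\kappa=1$, or equal mixtures of two LTFs with integer weights bounded by $m$. Let $\varepsilon=1/n$.*

*(a) If LWE is hard for polynomial time for some modulus $\lambda^{\omega(1)}\le q\le2^\lambda$, neither class can be learned in time $\mathrm{poly}(n,\log m)$.*

*(b) Suppose that, for some $a\in(0,1)$ and $c_0>0$, LWE with $q=2^{\lceil\lambda^a\rceil}$ is hard for time $q^{c_0}$. Then, for a suitable $m=2^{n^{\Theta(1)}}$, learning either class requires time $m^{\Omega(1)}=2^{n^{\Omega(1)}}$.*

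*Proof.* Use gadget I, with $d=0$. Lemma 1 allows $n=h^7$ and $m=q^{O(1)}$. Lemma 5 gives $\eta=O(q^{-1/4})+e^{-\Omega(h)}$.

Apply the test from Theorem 1. In (a), its proviso holds for every polynomial $\mathcal T$. In (b), if $\mathcal T\le q^c$ for a small enough $c$, the proviso holds and the test runs in time at most $q^{c_0}$. ∎

### 3.5 Gaussian chips

The weights in Theorem 1 are specially chosen. We now show that almost every manufactured chip contains a copy of them, in a position that reveals nothing about the secret.

**Theorem 3.** *Fix $k_u\ge1$, $k_l\ge2$, a precision $\kappa>0$ and a fraction $p_0>0$. Under the polynomial-time assumption of Theorem 1, no polynomial-time algorithm learns, with $\varepsilon=1/n$ and for all large $n$, a fraction $p_0$ of Gaussian $(k_u,k_l)$-iPUFs.*

As always in the PAC model, the challenge distribution may depend on the chip.

*Proof.* Put $k=k_u+k_l$. Take the target from the proof of Theorem 1(a), with $n_0$ stages and precision $\kappa_0$. Each of its block bits has a vector of weights in $\{0,\pm1\}^k$, one entry per chain. Set
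$$\mu=\kappa/\kappa_0\le1,\qquad J=\lceil40(k+2)\log n/\mu\rceil,\qquad\rho=\frac{\mu}{20(n_0+kJ)},$$
where $n$ is a sufficiently large fixed power of $h$.

In a Gaussian chip, each stage $i\ne t$ has a weight vector $\omega_i\sim N(0,I_k)$. Fix $\phi_t=1$. The remaining weights then contribute a fixed offset vector to each of the two sides in (1). We assign the upper chains' offsets to the right side.

A *placement* gives every stage $i\ne t$ a sign $\theta_i$ and assigns the block bits to distinct stages on their own sides. An assigned stage receives $\theta_i$ times its bit. An unassigned stage receives $\theta_i$. The placement *fits* if, in the maximum norm:

- at each assigned stage, $\theta_i\omega_i$ is within $\rho$ of $\mu$ times the desired weight vector;
- on each side, the offset plus the sum of $\theta_i\omega_i$ over unassigned stages has norm at most $\mu/10$.

Under a fitting placement, every delay difference is within $n_0\rho+\mu/5<\mu$ of $\mu$ times its value in the target. By the margin in Lemma 1, the chip and the target have the same response law at admissible points.

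*A fitting placement exists with probability $1-o(1)$.* With this probability, all weights are at most $\log n$ in absolute value. A stage lies within $\rho$ of any given point of $[-1,1]^k$ with probability $\Omega(\rho^k)$. So, by a Chernoff bound, each side contains distinct stages for all its block bits. It also contains, for each axis $j$, $J$ further stages within $\rho$ of $(\mu/40)e_j$. Reserve these.

For the remaining stages of a side, choose a vertex of the polytope
$$\Big\{x:\ -1\le x_i\le1,\ \sum_ix_i\omega_i=0\Big\}.$$
At most $k$ of its coordinates differ from $\pm1$. Rounding them gives signs whose sum, together with the offset, has norm at most $(k+2)\log n$. The signs of the reserved stages can cancel this sum to within $\mu/40+kJ\rho\le\mu/10$.

*The placement can be simulated.* Choose a uniformly random fitting placement, or a uniformly random placement if none fits. Signed permutations of the stages within each side preserve the law of the chip and the relation of fitting. They act transitively on placements. Hence the chosen placement is uniform, whatever the secret.

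The reduction can therefore draw one uniform placement and apply it to all outputs of Algorithm 1. In the LWE case, this placement can be coupled with a Gaussian chip that it fits with probability $1-o(1)$. Lemma 5(i) is unaffected. The test from Theorem 1 now has advantage at least $2p_0/3-o(1)$. ∎

### 3.6 Reliable responses and statistical queries

Under the distributions above, most iPUF responses are coin flips. For SQ algorithms we can remove both this feature and the LWE assumption. We use the hidden-direction method of [10] and the correlation argument of [12].

**Theorem 4.** *There is a $c>0$ such that the following holds for infinitely many $n$, with $\tau=n^{-c\log n/(\log\log n)^4}$. Take the iPUFs of Theorem 1(a), or those of Theorem 2 with $m=n^{O(\log n)}$.*

*There is a family of targets and challenge distributions, each with $\Pr[|f|=1]=1-o(1)$, such that no algorithm making at most $1/\tau$ queries of tolerance $\tau$ attains error below $1/2-\tau$ with probability $2/3$ on every member.*

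*Proof.* Let $\gamma$ be a large integer. Put $\ell=\lceil\log\gamma\rceil$, $r=\gamma\ell$ and $h=\gamma^3$.

For gadget II, use Lemma 2 with $L=2\gamma+1$ and $d=\gamma$, and put $\delta=e^{-C\gamma\ell^2}$ for a large constant $C$. For gadget I, put $\delta=e^{-2\gamma^2}$. In both cases $b=0$, $R=e^{O(\gamma\ell)}$ and
$$(\delta R)^{d+1}=O(e^{-2\gamma^2}).\tag{12}$$

*The distributions.* Draw $(u,y)$ from the source and $\xi$ uniformly from $[-1/10,1/10]^2$. Give each $k\in\mathbb Z^2$ the weight $\gamma^{-2}\mathcal N(z)$, where $\mathcal N$ is the standard Gaussian density and
$$z=\big(k+\delta(u+\xi)\big)/\gamma.$$
By Poisson summation, these weights total $1+O(e^{-\gamma^2})$ for every $(u,\xi)$. Normalize the joint law. If $\|k\|_\infty>r$, replace $y$ by a fair coin. This happens with probability $o(1)$.

For a unit vector $w\in\mathbb R^h$ and $i=1,2$, let $X_i$ be $z_iw$ plus an independent standard Gaussian in $w^\perp$. Let $w$ range over $e^{\Omega(h)}$ unit vectors whose pairwise inner products have absolute value at most $1/2$.

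*The targets.* Define the polynomials
$$V(t)=\prod_{|j|\le r}(t-j),\qquad U(t)=\sum_{|j|\le r}\frac{V(t)^2}{(t-j)V'(j)^2}.$$
At each node $j$ we have $U(j)=0$ and $U'(j)=1$. So, for $|j|\le r$ and $|x|\le1$, both $V(j+x)^2$ and $|U(j+x)-x|$ are at most $e^{O(\gamma\ell^2)}x^2$. For $|t|\ge r+1/2$, we have $V(t)^2\ge1$ and $|U(t)|\le6rV(t)^2$.

With $t_i=\gamma\langle w,X_i\rangle$, use (3) with
$$D_i=U(t_i)/\delta,\qquad E=10r\big(V(t_1)^2+V(t_2)^2\big)/\delta.$$
If $\|k\|_\infty\le r$, then $\|D-u\|_1+E\le1/5+e^{O(\gamma\ell^2)}\delta\le1/2$. Otherwise $E-\|D\|_1\ge4r/\delta-2R\ge2$. Thus (4) gives the correct mean response in both cases.

We have $\|X\|_\infty\le\gamma^2$ except with probability $e^{-\gamma^2}$. Apply Lemma 1 with $N=e^{O(\gamma\ell^2)}$ and $B=e^{O(\gamma\ell^2)}/\delta$. Our pairs are then within $e^{-\gamma^2}$ of genuine CRPs. After padding, $\log n=\Theta(\gamma\ell^2)$, and the weights are as stated. Lemma 2, or $|f_0|=1$ for gadget I, gives $\Pr[|f|=1]=1-o(1)$.

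*Correlations.* Take as reference law a standard Gaussian $X$ with an independent fair $y$. The likelihood ratio for direction $w$ has the form $\mathcal L_w=M(z)+yY(z)$, where $|Y|\le M=O(\delta^{-2})$. Hence $\mathbb E\mathcal L_w^2=e^{O(\gamma^2)}$.

For $w\ne w'$, let $\mathcal N_{w,w'}$ be the joint density of the projections $(z,z')$ under the reference law. It is Gaussian, with covariance eigenvalues in $[1/2,3/2]$. Up to normalizing factors $1+O(e^{-\gamma^2})$,
$$\mathbb E[M(z)M(z')]=\mathbb E\sum_{k,k'}\gamma^{-4}\mathcal N_{w,w'}(z,z'),$$
$$\mathbb E[Y(z)Y(z')]=\mathbb E\sum_{\|k\|_\infty,\|k'\|_\infty\le r}yy'\gamma^{-4}\mathcal N_{w,w'}(z,z').$$
On the right, the expectations are over two independent copies of $(u,y,\xi)$.

The first sum is $1+O(e^{-\gamma^2})$ by Poisson summation. In the second, $\mathcal N_{w,w'}$ is an entire function of $u$, and it is $O(1)$ for complex $\|u\|\le1/\delta$. By Lemma 3 and (12), the second expression is $O(\ell^4e^{-2\gamma^2})$. Therefore
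$$\big|\mathbb E[(\mathcal L_w-1)(\mathcal L_{w'}-1)]\big|=O(e^{-\gamma^2}).$$

*Queries.* It suffices to treat $\tau=e^{-\gamma^2/3}$. Suppose that, for $S$ directions, the mean of a query exceeds its reference mean by more than $\tau/2$. By Cauchy–Schwarz,
$$S^2\tau^2/4\le Se^{O(\gamma^2)}+S^2O(e^{-\gamma^2}),$$
so $S\le e^{O(\gamma^2)}$. The same holds for deviations downward.

Fix the algorithm's coins and answer every query by its reference mean. Count $yG(\phi)$, for the final hypothesis $G$, as one more query. For all but $e^{O(\gamma^2)}$ of the $e^{\Omega(\gamma^3)}$ directions, every answer is valid and $G$ has error at least $1/2-\tau/2$. Averaging over the coins completes the proof. ∎

### 3.7 A matching learning algorithm

The upper bound combines known tools: the polynomials of [3], as used for functions of halfspaces in [17], and the multicalibration update of [15].

**Theorem 5.** *For fixed $k_u,k_l$ and any precision, $m$-bounded $(k_u,k_l)$-iPUFs can be learned in time $(nm)^{O(\log nm)}\mathrm{poly}(1/\varepsilon)$. The same holds for mixtures of a fixed number of LTFs with integer weights bounded by $m$.*

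*Proof.* We may assume $\kappa\le(n+2)m$. The signs of $2\Delta-2\kappa-1$ and $2\Delta+2\kappa+1$ determine $\operatorname{sg}(\Delta)$. So in both classes $f=F(\operatorname{sign}L_1,\dots,\operatorname{sign}L_K)$ for some $F$ and a constant $K$. Here each affine form $L_j$ takes odd values, and its coefficients have absolute sum at most $W=O(nm)$.

Let $Q(t)=\prod_{0\le i\le\log_2W}(t+2^i)^{2K}$. For $1\le t\le W$, some $i$ satisfies $|t-2^i|\le(t+2^i)/3$. Hence $Q(t)\ge1$ and $0\le Q(-t)\le9^{-K}Q(t)$.

For $v\in[-1,1]$, put
$$P_v=2\sum_{\theta\in\{\pm1\}^K}\operatorname{sign}(F(\theta)-v)\prod_jQ(\theta_jL_j).$$
The product for the true sign pattern is at least $1$ and at least twice the sum of the others. Therefore $(f-v)P_v\ge|f-v|$. The polynomial $P_v$ has degree at most $d=O(\log W)$, and its coefficients have absolute sum at most $S=W^{O(\log W)}$.

> **Algorithm 2: Learning the mean response**
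>
> Set $\rho=1/\lceil3S/\varepsilon\rceil$ and $G\equiv0$. Repeat:
>
> 1. For each $v\in\rho\mathbb Z\cap[-1,1]$ and each signed monomial $\chi$ of degree at most $d$, estimate $\mathbb E[(y-v)\chi\,\mathbf 1[G=v]]$ to within $\rho^2/3$ from fresh CRPs.
> 2. For each $v$, let $\chi_v$ have the largest estimate. If these estimates sum to less than $2\rho$, return $\operatorname{sign}G$.
> 3. Otherwise add $\rho\chi_v$ to $G$ on each set $\{G=v\}$, and clip to $[-1,1]$.

There are at most $3/\rho$ levels, so the estimation errors in such a sum total at most $\rho$. Each update therefore lowers $\mathbb E(f-G)^2$ by at least $2\rho^2-\rho^2$. Hence there are at most $\rho^{-2}$ updates.

On termination,
$$\mathbb E|f-G|\le\sum_v\mathbb E\big[(f-v)P_v\mathbf 1[G=v]\big]\le3\rho S\le\varepsilon.$$
This bounds the excess error of $\operatorname{sign}G$. By Hoeffding's inequality, time $\mathrm{poly}(n^d,S,1/\varepsilon)$ suffices for all estimates to be accurate with probability $2/3$. ∎

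## 4 Conclusion

In the distribution-free PAC model, a random interpose bit cannot be treated as classification noise. With finite-precision arbiters, three chains rule out polynomial-time learning under LWE. For unit weights, the complexity is $n^{\Theta(\log n)}$ under its quasi-polynomial version. With large weights and subexponential LWE, one chain and one coin force time $2^{n^{\Omega(1)}}$.

Two cases with a fixed number of chains remain open. One is the noise-free iPUF. The other is a random interpose bit with exact lower arbiters and polynomially bounded weights.
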